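# Estimating Generative Processes from Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant between two unknown distributions determines a path of marginals and a velocity field, the target of flow matching. When neither endpoint is Gaussian, these objects can be very rough, and known guarantees for estimating them need substantial smoothness or substantial noise. We show that almost none of either is needed. Take arbitrary bounded densities on a cube in $\mathbb R^d$, $n$ observations from each, and noise of scale $\gamma$. At any interior time, the marginal can be estimated with squared Hellinger risk $O(\log(n/\gamma)/n)$, and the velocity with the same excess flow-matching risk. Without noise, any positive amount of smoothness gives $O(\log n/n)$ in every dimension. The densities may vanish and the interpolant may be nonlinear. For small noise, a matching lower bound identifies the minimax risk as $\min\{1,\log(1/\gamma)/n\}$. As consequences, the reflected Jensen–Shannon divergence can be estimated and tested at a near-parametric rate, and we determine the minimax rate for the flow map on the torus up to a logarithm.

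**Keywords:** stochastic interpolants, flow matching, minimax estimation, Hellinger distance, matrix concentration, two-sample testing

## 1 Introduction

Two fine gratings laid over one another produce broad fringes only when their periods nearly agree. The fringes can therefore be predicted from much less than a full description of either grating. This paper proves a statistical version of that fact. A generative process that mixes two rough distributions can be estimated accurately from samples far too small to reveal either of them.

Our starting point is the work of English, Fukumizu and Suzuki (2026), abbreviated EFS. Because optimal transport between two samples is hard to estimate, they prescribe a stochastic interpolant between the samples and use its path for inference. They estimate each marginal by a mixture over all $n^2$ cross pairs, and bound its squared Hellinger error by order $\gamma^{-d}/n$. Their separation rates use times close to an endpoint, where the noise dominates the second sample.

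A basic question remains: how well can the prescribed process itself be estimated? The answer also gives the statistical cost of flow matching between two datasets (Lipman et al., 2023; Liu et al., 2023; Albergo et al., 2025). With a Gaussian source, intermediate marginals are analytic. With two unknown endpoints and little noise, they have almost no regularity, so one expects the exponent of $n$ to deteriorate with the dimension.

It does not. The central observation is that, inside an interpolant, a sample from one endpoint can stand in for that endpoint even when the other endpoint is chosen after seeing the sample. The price is logarithmic in the resolution. We turn this into an estimator that checks each candidate endpoint against every admissible partner.

**Contributions:**

**(i)** We estimate interior marginals and velocities with risk $O(\log(n/\gamma)/n)$ for all bounded densities, and $O(\log n/n)$ without noise under any positive smoothness (Theorem 4.1). Both follow from a bound for arbitrary channels with two inputs (Theorem 4.2).

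**(ii)** We show that the logarithm of the noise level is necessary, and that the Hellinger bound has the right dependence on time up to a logarithm (Theorem 4.3).

**(iii)** On the torus, we estimate the flow between interior times with risk $O(\log n/n)$. The end-to-end map has minimax risk $n^{-2(s+1)/(2s+d)}$, up to a logarithm, for smoothness $s>1/2$ and $d\ge3$ (Theorem 4.8).

**(iv)** We obtain estimation and separation rates for the reflected divergence of EFS and for the midpoint velocity (Corollary 4.9).

Related work is discussed in Section 5.

## 2 Preliminaries

### 2.1 Stochastic Interpolants

Let $\rho_0,\rho_1$ be densities on $\mathsf Q=[0,1]^d$. For independent $x_0\sim\rho_0$, $x_1\sim\rho_1$ and $z\sim\mathcal N(0,\mathbb I_d)$, the *bridge* between them is
$$x_t=I_t(x_0,x_1)+\gamma_tz,\qquad I_0(x,y)=x,\quad I_1(x,y)=y .$$
The known map $I_t$ and its time derivative $\dot I_t$ are jointly measurable and bounded by $L$. We allow two cases. In the noiseless case, $\gamma_t\equiv0$. In the noisy case, $\gamma_t$ is continuously differentiable with values in $(0,1]$ on $(0,1)$, and $I_t,\dot I_t$ are also $L$-Lipschitz.

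**Definition 2.1 (Spread).** The interpolant has spread $\lambda_t>0$ at time $t$ if, whenever one argument of $I_t$ is fixed, the image of Lebesgue measure on $\mathsf Q$ under the other has density at most $\lambda_t^{-d}$.

We assume positive spread at all interior times.

**Example 2.2.** The *linear* interpolant has $I_t(x,y)=(1-t)x+ty$ and $\gamma_t=\sigma t(1-t)$, with $0\le\sigma\le1$. The *geodesic* interpolant identifies $\mathsf Q$ with the torus $\mathbb T^d$ and moves from $x_0$ to $x_1$ at constant speed along a shortest path, without noise. Both have $\lambda_t=\min\{t,1-t\}$.

Write $\rho_t$ for the density of $x_t$, and $v_t(x)=\mathbb E[\dot x_t\mid x_t=x]$ for the velocity. Put $c_t=\dot\gamma_t/\gamma_t$, with $c_t=0$ in the noiseless case, and $A_t=L(1+|c_t|)$. Eliminating $z$ gives
$$v_t(x)=c_tx+A_tm_t(x),\qquad m_t(x)=\mathbb E[\psi_t(x_0,x_1)\mid x_t=x],\qquad \psi_t=\frac{\dot I_t-c_tI_t}{A_t}. \tag{1}$$
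Here $|\psi_t|\le1$, and we set $m_t=0$ where $\rho_t=0$. For the linear interpolant, $A_t$ is the same for all $\sigma>0$.

### 2.2 Losses and Density Classes

We observe independent samples of size $n\ge3$ from $\rho_0$ and from $\rho_1$. The losses are
$$H^2(\hat\rho_t,\rho_t)=\int\big(\sqrt{\hat\rho_t}-\sqrt{\rho_t}\big)^2,\qquad \mathcal E_t(\hat v_t)=\int|\hat v_t-v_t|^2\rho_t .$$
The second is the excess of the flow-matching objective $\mathbb E|\hat v_t(x_t)-\dot x_t|^2$ over its minimum.

Let $\mathcal B(M)$ be the class of densities on $\mathsf Q$ bounded by $M$. For $0<s\le1$, let $\mathcal B_s(M,R)$ be the subclass satisfying $\|\rho(\cdot+y)-\rho\|_1\le R|y|^s$ for all $y\in\mathbb R^d$. Hölder or Sobolev smoothness of order $s$ implies this condition. Neither class imposes a positive lower bound.

**Notation:** $G_\gamma$ is the law of $\gamma z$, and $B_L$ is the centred ball of radius $L$. Constants $C,c>0$ may depend on $d,L,M,s,R$, but never on $n$, the noise level or the endpoints.

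## 3 Estimation via Two-Input Channels

### 3.1 What Cross Pairs Achieve

For noise $\gamma=\gamma_t>0$, the estimator of EFS is
$$n^{-2}\sum_{i,j}G_\gamma\big(\cdot-I_t(x_0^{(i)},x_1^{(j)})\big).$$
When $n^2\gamma^d\to0$, almost all of its mass lies on a set of vanishing volume. Since $\rho_t\le M\lambda_t^{-d}$, its squared Hellinger error at a fixed time then tends to the maximal value $2$, for every pair in $\mathcal B(M)$.

The failure comes from using both empirical measures at once. Our estimator uses only one at a time.

### 3.2 The Consistency Score

**Definition 3.1 (Two-input channel).** A two-input channel consists of finite sets $\mathcal X,\mathcal Y$, probability densities $(w_{xy})_{x\in\mathcal X,y\in\mathcal Y}$ on a common measure space, and positive vectors $a\in\mathbb R^{\mathcal X}$, $b\in\mathbb R^{\mathcal Y}$. For real vectors $p,q$, write
$$W(p,q)=\sum_{x,y}p_xq_yw_{xy}.$$
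Let $\mathcal P$ and $\mathcal Q$ be the sets of probability vectors with $p\le a$ and $q\le b$, assumed nonempty. The envelope and its integral are
$$\bar w=\max\Big\{\max_xW(\delta_x,b),\ \max_yW(a,\delta_y)\Big\},\qquad V=\int\bar w .$$

Integrating $W(\delta_x,b)\le\bar w$ shows that $1\le\sum_yb_y\le V$. The envelope in EFS maximises over both inputs. Here one input is integrated out, so $V$ stays bounded as the noise vanishes.

Let $p_n,q_n$ be the empirical laws of the two samples. The score of a candidate $(p,q)\in\mathcal P\times\mathcal Q$ is $S=S^0+S^1$, where
$$S^0(p,q)=\max_{f\in\mathcal Q}\Big\{H\big(W(p_n,f),W(p,f)\big)-\tfrac12H\big(W(p,f),W(p,q)\big)\Big\},$$
$$S^1(p,q)=\max_{f\in\mathcal P}\Big\{H\big(W(f,q_n),W(f,q)\big)-\tfrac12H\big(W(f,q),W(p,q)\big)\Big\}.$$
The first term checks a candidate endpoint against its sample, using the partner $f$. The second relaxes the check for partners whose output is far from the candidate's own. Both scores are continuous. They are nonnegative, as the choices $f=q$ and $f=p$ show.

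**Proposition 3.2 (Consistent candidates agree).** For any two candidates and any samples,
$$H\big(W(p,q),W(p',q')\big)\le2\{S(p,q)+S(p',q')\}.$$

*Proof.* Let $D_0=H(W(p,q),W(p',q))$ and $D_1=H(W(p',q),W(p',q'))$. Pass through $W(p_n,q)$, and take $f=q$ in both $S^0(p,q)$ and $S^0(p',q')$. This gives
$$D_0\le S^0(p,q)+S^0(p',q')+\tfrac12D_1 .$$
Pass through $W(p',q_n)$, and take $f=p'$ in both scores $S^1$. This gives
$$D_1\le S^1(p,q)+S^1(p',q')+\tfrac12D_0 .$$
Adding the two inequalities bounds $D_0+D_1$, and the triangle inequality finishes the proof. ∎

### 3.3 The Fitted Bridge

To estimate the marginal and the velocity together, we attach a random mark to $x_t$. Given $(x_0,x_1)$, and independently of $z$, draw $j$ uniformly from $\{1,\dots,d\}$. Then draw a sign $\varepsilon$ whose mean is the $j$th coordinate of $\psi_t(x_0,x_1)$. The triple $(x_t,j,\varepsilon)$ has the *marked density*
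$$r_t(x,j,\varepsilon)=\rho_t(x)\,\frac{1+\varepsilon m_{t,j}(x)}{2d}.$$

**Lemma 3.3 (Marks control the velocity).** For two bridges with the same interpolant,
$$H^2(\rho_t',\rho_t)\le H^2(r_t',r_t),\qquad \mathcal E_t(v_t')\le4dA_t^2\,H^2(r_t',r_t).$$

*Proof.* The first bound is data processing. For the second, write $m_{t,j}=\cos\phi_j$ with $\phi_j\in[0,\pi]$, and let $u_j=(\cos(\phi_j/2),\sin(\phi_j/2))$. Then
$$H^2(r_t',r_t)=\frac1d\sum_j\int\Big|\sqrt{\rho_t}\,u_j-\sqrt{\rho_t'}\,u_j'\Big|^2\ge\frac1d\sum_j\int\rho_t\sin^2\frac{\phi_j-\phi_j'}2 ,$$
by considering the distance from $\sqrt{\rho_t}\,u_j$ to the line spanned by $u_j'$. Now use $|\cos\phi-\cos\phi'|\le2|\sin((\phi-\phi')/2)|$ and (1). ∎

**Algorithm 1 (Fitted bridge).** The inputs are the samples, the bound $M$, an integer $N$, and a probability measure $\nu$ on the times of interest.

1. Divide $\mathsf Q$ into $N^d$ equal cells. Let $\mathcal X=\mathcal Y$ be the set of cells, and set $a=b\equiv MN^{-d}$.
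2. Let $W_t$ be the channel in which $w_{xy}$ is the marked density at time $t$ for endpoints uniform on cells $x$ and $y$. Let $S_t$ be its score on the binned samples.
3. Choose $(\hat p,\hat q)\in\mathcal P\times\mathcal Q$ minimising $\int S_t^2\,\nu(dt)$.
4. Return the marginals $\hat\rho_t$ and velocities $\hat v_t$ of the bridge between the histograms $\hat p$ and $\hat q$.

The output is itself a bridge, so it satisfies the continuity equation.

### 3.4 Computation

Step 3 is a finite-dimensional min–max problem, and we do not know how to solve it efficiently. For convolutions, a weaker guarantee is cheap and gives some intuition.

Let $p,q\le M$ be densities with respect to the uniform law on a finite abelian group of order $K$. By Hoeffding's inequality, with probability at least $1-1/n$, all empirical Fourier coefficients have error at most $\eta=C\sqrt{\log(nK)/n}$. Discard those of modulus at most $2\eta$. Each resulting coefficient is within $3\eta$ of the true one, and has at most twice its modulus. Parseval's identity gives
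$$\|\tilde p*\tilde q-p*q\|_2\le3\eta\,(2\|q\|_2+\|p\|_2)\le9\eta\sqrt M .$$
Without a density floor, this bounds the squared Hellinger error only by order $\eta$. The next section obtains order $\eta^2$, and uses no group structure.

## 4 Risk Guarantees

### 4.1 Notation and Elementary Facts

The squared Hellinger distance is jointly convex, subadditive over products, nonincreasing under Markov kernels, and at most the $L^1$ distance. We also use two standard inequalities.

*Matrix Bernstein* (Tropp, 2012, Theorem 1.6). Let $Z_i$ be independent centred $d_1\times d_2$ matrices with $\|Z_i\|\le R_0$. Suppose that $\|\sum_i\mathbb EZ_iZ_i^*\|$ and $\|\sum_i\mathbb EZ_i^*Z_i\|$ are at most $\sigma_0^2$. Then
$$\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{\sigma_0^2+R_0u/3}\Big). \tag{2}$$

*Fano's inequality.* Suppose that an event concerning a random parameter and the data has probability at most $\pi_0<1$ under the product of their marginals. If their mutual information is $\mathsf I$, its probability under their joint law is at most $(\mathsf I+\log2)/\log(1/\pi_0)$.

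### 4.2 A Near-Parametric Rate in Every Dimension

**Theorem 4.1 (Marginals and velocities).** Let $\nu$ be a probability measure on $(0,1)$. Assume one of the following.

- **(a)** $\rho_0,\rho_1\in\mathcal B(M)$, and $\gamma_t\ge\gamma>0$ for $\nu$-almost every $t$. Set $N=\lceil n/\gamma\rceil$ and $\ell_n=\log(n/\gamma)$.
- **(b)** $\rho_0,\rho_1\in\mathcal B_s(M,R)$, with or without noise. Set $N=\lceil n^{1/s}\rceil$ and $\ell_n=\log n$.

Then the fitted bridge satisfies
$$\mathbb E\int\Big\{H^2(\hat\rho_t,\rho_t)+A_t^{-2}\,\mathcal E_t(\hat v_t)\Big\}\,\nu(dt)\ \le\ C\,\frac{\ell_n}{n}\int\lambda_t^{-d}\,\nu(dt).$$

Taking $\nu$ to be a point mass gives the rate $\ell_n/n$ at any fixed interior time. In case (a), the endpoints themselves cannot be estimated uniformly consistently in Hellinger distance. The theorem follows from a statement that involves no geometry.

**Theorem 4.2 (Two-input channels).** There is a universal constant $C$ with the following property. For every two-input channel, and samples of size $n\ge3$ from any $(p,q)\in\mathcal P\times\mathcal Q$,
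$$\mathbb E\,S(p,q)^2\le C\,\frac{V\log(n|\mathcal X||\mathcal Y|)}n .$$
If $(\hat p,\hat q)$ minimises $S$, then $\mathbb EH^2(W(\hat p,\hat q),W(p,q))$ is at most $16$ times this bound.

**Proof idea:** Matrix concentration controls $W(p_n-p,f)$ uniformly in $f$, in a suitable fixed weighted norm. The Hellinger weight $1/W(p,f)$, however, depends on $f$. We therefore build the norm from the *mean of the maximising partner*, which is deterministic. Where this weight is badly wrong, $W(p,f)$ is far from its mean, and the negative term in the score pays for the error. The proofs are in Sections 4.4 and 4.5.

### 4.3 Minimax Optimality

**Theorem 4.3 (Lower bounds).** Consider the linear interpolant, let $M\ge5^d$, and write $\gamma=\gamma_t$. Infima below are over all estimators, and suprema are over $\rho_0,\rho_1\in\mathcal B(M)$.

(i) Fix $t\in(0,1)$ and $\zeta>0$. For all large $n$ and all $0\le\gamma\le n^{-(1+\zeta)/d}$,
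$$\inf\sup\mathbb EH^2(\hat\rho_t,\rho_t)\ \asymp\ \inf\sup\mathbb E\,\mathcal E_t(\hat v_t)\ \asymp\ \min\Big\{1,\frac{\log(1/\gamma)}n\Big\},$$
with constants that may also depend on $t$ and $\zeta$. In particular, no estimator is uniformly consistent at $\gamma=0$.

(ii) There is $t_d>0$ such that $\inf\sup\mathbb EH^2(\hat\rho_t,\rho_t)\ge c\min\{1,t^{-d}/n\}$ for all $0<t\le t_d$.

The upper bounds in (i) follow from Theorem 4.1(a) and the boundedness of both losses for the fitted bridge. For the lower bounds, we hide a set of frequencies in the endpoints.

Write $\Phi[\xi]$ for the Fourier coefficients of a function on $\mathbb T^d$. Let $\Xi=\{1,\dots,m\}^d$ and $K=m^d$. Let $\Gamma$ be a uniformly random $k$-element subset of $\Xi$.

**Lemma 4.4 (Bounded functions with many large coefficients).** For each $\Gamma$, there is an even, real, mean-zero function $F=F_\Gamma$ on $\mathbb T^d$ with $|F|\le1/2$, such that $|F[\xi]|\ge1/(160\sqrt k)$ for at least $3k/4$ elements of $\Gamma$.

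*Proof.* Let $F_0=k^{-1/2}\sum_{\xi\in\Gamma}\pm\sqrt2\cos(2\pi\xi\cdot x)$. For independent random signs, $\mathbb EF_0(x)^4\le12$, so some choice of signs has $\|F_0\|_4^4\le12$. Let $F_1$ be $F_0$ clipped to $[-14,14]$. Then $\|F_1-F_0\|_2^2\le12/14^2<1/16$. By Bessel's inequality, at most $k/4$ of the coefficients on the functions $\sqrt2\cos(2\pi\xi\cdot x)$ change by more than $1/(2\sqrt k)$. Take $F=(F_1-\int F_1)/56$. ∎

**Lemma 4.5 (List recovery).** Let $\Phi_\Gamma\in L^2(\mathbb T^d)$. Suppose that, for each $\Gamma$, we have $|\Phi_\Gamma[\xi]|\ge\eta$ for at least $3k/4$ elements of $\Gamma$, and $|\Phi_\Gamma[\xi]|\ge\eta/4$ for at most $Bk$ elements of $\Xi$. Suppose also that the mutual information between $\Gamma$ and the data satisfies
$$\mathsf I+\log2\le\frac k4\log\frac K{4(B+1)k}. \tag{3}$$
Then every estimator has $\mathbb E\|\hat\Phi-\Phi_\Gamma\|_2^2\ge k\eta^2/32$.

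*Proof.* Form the list $\{\xi\in\Xi:|\hat\Phi[\xi]|\ge\eta/2\}$. If the squared error is at most $k\eta^2/16$, Parseval's identity shows that the list has at most $(B+1)k$ elements and contains at least $k/2$ elements of $\Gamma$. For a list independent of $\Gamma$, this has probability at most $2^k\{(B+1)k/K\}^{k/2}$. By Fano's inequality and (3), its actual probability is at most $1/2$. ∎

*Proof of Theorem 4.3.* We use the following reduction twice. Suppose that a fixed function of $x_t$ has density $1+\Phi\le2$ on $\mathbb T^d$. Push $\hat\rho_t$ forward by this function, truncate the resulting density at $2$, and subtract $1$. This gives an estimator with
$$\|\hat\Phi-\Phi\|_2^2\le8H^2(\hat\rho_t,\rho_t). \tag{4}$$

*Step 1: the endpoints for (i).* Exchanging the endpoints if necessary, assume $t\le1/2$. Put $\delta=t/5$ and $m_0=\lfloor(1-t)/\delta\rfloor\ge5$, and rescale:
$$Y=x_t/\delta=U_0+U_1+\tilde\gamma z,\qquad U_0=(1-t)x_0/\delta,\quad U_1=5x_1,\quad\tilde\gamma=\gamma/\delta .$$
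Extend $F=F_\Gamma$ periodically. Give $U_0$ the density $m_0^{-d}(1+F)$ on $[0,m_0]^d$. For a fixed sign $\varsigma$, give $U_1$ the density $(1+F)/2$ on $\mathsf Q$ and $(1+\varsigma F)/2$ on $e_1+\mathsf Q$. Both endpoints lie in $\mathcal B(5^d)$. Each observation has $\chi^2$-divergence at most $1/4$ from its law under $F=0$, so $\mathsf I\le n/2$.

*Step 2: a function that is hard to estimate.* Let $m=\lfloor1/\tilde\gamma\rfloor$, and let $\Phi=F*F*G_{\tilde\gamma}$ on the torus. Then
$$\Phi[\xi]=F[\xi]^2e^{-2\pi^2\tilde\gamma^2|\xi|^2},\qquad\sum_\xi|\Phi[\xi]|\le\tfrac14 .$$
The exponential is at least $e^{-2\pi^2d}$ on $\Xi$. Hence the coefficient conditions of Lemma 4.5 hold with $\eta=c/k$ and $B=1/c$.

Since $K\gtrsim n^{1+\zeta}$, the logarithm in (3) is of order $\log K$ for all $k\le n$ and large $n$. Thus (3) holds for $k=\lceil C_1n/\log K\rceil$ with $C_1$ large. Every estimator therefore has
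$$\mathbb E\|\hat\Phi-\Phi\|_2^2\gtrsim1/k\gtrsim\min\{1,\log(1/\gamma)/n\}. \tag{5}$$
If $\gamma=0$, take $k=1$ and $m$ sufficiently large instead.

*Step 3: the marginal.* Take $\varsigma=1$. Then $Y$ modulo $1$ has density $1+\Phi$, so (4) and (5) give the claim.

*Step 4: the velocity.* Take $\varsigma=-1$. For $y\in[2,5]^d$, the point $y-U_1$ always lies in $[0,m_0]^d$. Adding the contributions of the two cubes shows that $U_0+U_1$ has constant density $m_0^{-d}$ there. The first coordinate of $\mathbb E[U_1\mid U_0+U_1=y]$ is
$$\int_{\mathsf Q}\Big(u_1+\tfrac12-\tfrac12F(u)\Big)\big(1+F(y-u)\big)\,du=1+\Omega(y)-\tfrac12F*F(y).$$
Here $\Omega$ is the convolution of the even function $F$ with the odd periodic function $u_1-\frac12$, so $\Omega$ is odd.

Now add the noise and restrict to $y\in[3,4]^d$. The density of $U_0+U_1$ is at most $\frac32m_0^{-d}$ everywhere. Hence, up to Gaussian tail errors $O(e^{-c/\tilde\gamma^2})$:

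- the density of $Y$ is $m_0^{-d}$;
- $\mathbb E[z\mid Y=y]=0$;
- the first coordinate of $\mathbb E[U_1\mid Y=y]$ is $1+\Omega*G_{\tilde\gamma}(y)-\Phi(y)/2$.

For the linear interpolant,
$$\dot x_t=\frac{x_1-x_t}{1-t}+\frac\gamma t\,z .$$
A known affine transformation of $\hat v_t(\delta y)$ therefore estimates $\Phi-2\Omega*G_{\tilde\gamma}$ on $[3,4]^d$. Identify this cube with the torus and take the even part. The result satisfies
$$\|\hat\Phi-\Phi\|_2^2\lesssim\mathcal E_t(\hat v_t)+e^{-c/\tilde\gamma^2}.$$
The last term is $o(1/n)$, so (5) completes (i).

*Step 5: part (ii).* Take $\rho_0=1+\epsilon F_\Gamma$ with $0<\epsilon\le1$, and $\rho_1=1$. Let $Z=(tx_1+\gamma z)/(1-t)$. Since $\gamma\le t$, we have $\mathbb E|Z|\le4t\sqrt d$. For $m=\lfloor1/(16\pi dt)\rfloor$, it follows that $|\mathbb Ee^{2\pi i\xi\cdot Z}|\ge1/2$ on $\Xi$.

Let $1+\Phi$ be the density of $x_t/(1-t)=x_0+Z$ modulo $1$. The coefficient conditions of Lemma 4.5 hold with $\eta=\epsilon/(320\sqrt k)$ and, by Parseval's identity, $B=4\cdot320^2$. Take
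$$k=\Big\lfloor\frac K{4e(B+1)}\Big\rfloor,\qquad\epsilon^2=\min\Big\{1,\frac k{2n}\Big\}.$$
For small $t$, we have $8\le k\asymp t^{-d}$ and $\mathsf I\le n\epsilon^2/4\le k/8$. Thus (3) holds, and (4) gives risk at least $c\epsilon^2$. ∎

### 4.4 A Partner Chosen after the Sample

Fix a two-input channel, and put
$$\theta=\frac{\log(n|\mathcal X||\mathcal Y|)}n,\qquad\tau=V\theta .$$
Theorem 4.2 is trivial if $\theta>1$, so assume $1/n\le\theta\le1$. Integrals are over $\{\bar w>0\}$, outside which every $w_{xy}$ vanishes.

**Lemma 4.6 (Adaptive partner).** Let $X_1,\dots,X_n$ be independent with law $p$ and empirical law $p_n$. Let $f$ be a random element of $\mathcal Q$, depending arbitrarily on this sample. Put $\bar f=\mathbb Ef$ and $g=W(p,\bar f)+\theta\bar w$. Then
$$\mathbb E\int\frac{W(p_n-p,f)^2}{g}\le232\,\tau .$$

*Proof.* Define the deterministic positive weights
$$u_y=\bar f_y+\theta b_y,\qquad\omega_y=\frac1{u_y}+\frac1{b_y}\int\frac{\bar w\,W(p,\delta_y)}g .$$
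The definition of the envelope gives
$$W(p,u)\le g,\qquad W(\delta_x,u)\le2\bar w\le2g/\theta . \tag{6}$$
Give $\mathbb R^{\mathcal Y}$ the norm $\|\phi\|_\omega^2=\sum_y\omega_y\phi_y^2$. Give the span of the $w_{xy}$ the norm $\|\chi\|_g^2=\int\chi^2/g$, which is finite because $w_{xy}\le\bar w/b_y$. Both spaces have dimension at most $|\mathcal X||\mathcal Y|$. Between them, define the operators $\mathsf A_x\phi=W(\delta_x,\phi)$.

*Step 1: the first variance.* By the Cauchy–Schwarz inequality,
$$(\mathsf A_x\phi)^2\le W(\delta_x,b)\,W(\delta_x,\phi^2/b)\le\bar w\,W(\delta_x,\phi^2/b).$$
Divide by $g$, integrate, and average over $X\sim p$:
$$\mathbb E\|\mathsf A_X\phi\|_g^2\le\sum_y\frac{\phi_y^2}{b_y}\int\frac{\bar w\,W(p,\delta_y)}g\le\|\phi\|_\omega^2 .$$
Hence $\|\mathbb E\mathsf A_X^*\mathsf A_X\|\le1$.

*Step 2: the second variance.* Since $1/\omega_y\le u_y$ and $w_{xy}$ is a probability density,
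$$\|\mathsf A_x^*\chi\|_\omega^2=\sum_y\frac1{\omega_y}\Big(\int w_{xy}\frac\chi g\Big)^2\le\int W(\delta_x,u)\frac{\chi^2}{g^2}.$$
By (6), $\|\mathbb E\mathsf A_X\mathsf A_X^*\|\le1$, and $\|\mathsf A_x\|^2\le2/\theta$ for every $x$.

*Step 3: concentration.* Let
$$\Lambda=\Big\|\frac1n\sum_{i=1}^n(\mathsf A_{X_i}-\mathbb E\mathsf A_X)\Big\|.$$
Centring cannot increase either variance. Apply (2) with $\sigma_0^2=n$, $R_0=2\sqrt{2/\theta}$ and threshold $10n\sqrt\theta$. The exponent is at least $4n\theta$ in magnitude, so
$$\mathbb P(\Lambda^2>100\theta)\le2|\mathcal X||\mathcal Y|e^{-4n\theta}\le2n^{-4}.$$
Also, $\Lambda^2\le8/\theta\le8n$ always.

*Step 4: the size of the partner.* Since $f\le b$,
$$\|f\|_\omega^2\le\sum_yb_y\frac{f_y}{u_y}+\int\bar w\,\frac{W(p,f)}g .$$
Both ratios have expectation at most $1$ and are bounded by $1/\theta$. Thus $\mathbb E\|f\|_\omega^2\le2V$, and $\|f\|_\omega^2\le2Vn$ always.

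The integral in the lemma is at most $\Lambda^2\|f\|_\omega^2$. Splitting according to the event in Step 3 bounds its expectation by
$$100\theta\cdot2V+8n\cdot2Vn\cdot2n^{-4}\le232\,\tau .\qquad∎$$

### 4.5 Proof of the Upper Bounds

*Proof of Theorem 4.2.* The sample takes finitely many values. For each of them, choose a maximiser $f$ in $S^0(p,q)$. Let $\bar f$ and $g$ be as in Lemma 4.6, and write
$$h=W(p,f),\qquad h_n=W(p_n,f),\qquad r=W(p,q).$$
Since $S^0(p,q)=H(h_n,h)-\frac12H(h,r)$ is nonnegative,
$$S^0(p,q)^2\le H^2(h_n,h)-\tfrac14H^2(h,r). \tag{7}$$

We claim that, pointwise,
$$\big(\sqrt{h_n}-\sqrt h\big)^2\le24\,\frac{(h_n-h)^2}g+\frac1{24}\big(\sqrt g-\sqrt h\big)^2. \tag{8}$$
If $h\ge g/4$, the left side is at most $(h_n-h)^2/h\le4(h_n-h)^2/g$. If $h<g/4$, it is at most
$$|h_n-h|\le24\,\frac{(h_n-h)^2}g+\frac g{96},$$
and in this case $g/4\le(\sqrt g-\sqrt h)^2$. This proves (8).

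Now $g=\mathbb Eh+\theta\bar w$, so $\int(\sqrt g-\sqrt{\mathbb Eh})^2\le\tau$. By convexity, $H^2(\mathbb Eh,r)\le\mathbb EH^2(h,r)$. The triangle inequality along $g,\mathbb Eh,r,h$ gives
$$\mathbb E\int\big(\sqrt g-\sqrt h\big)^2\le3\tau+6\,\mathbb EH^2(h,r).$$
Integrate (8) and apply Lemma 4.6:
$$\mathbb EH^2(h_n,h)\le\big(24\cdot232+\tfrac18\big)\tau+\tfrac14\mathbb EH^2(h,r).$$
The last term cancels in (7), so $\mathbb ES^0(p,q)^2\le C\tau$. Exchanging the two inputs gives the same bound for $S^1$.

Finally, for a minimiser of $S$, Proposition 3.2 gives $H(W(\hat p,\hat q),W(p,q))\le4S(p,q)$. ∎

*Proof of Theorem 4.1.* Let $p,q$ be the cell probabilities of the true endpoints.

*Step 1: the envelope.* The vectors $a$ and $b$ correspond to $M$ times Lebesgue measure on $\mathsf Q$. Each of the $2d$ marks has conditional probability at most $1/d$. Definition 2.1 therefore gives
$$\bar w(x,j,\varepsilon)\le\frac Md\,\lambda_t^{-d}\,(\mathbf 1_{B_L}*G_{\gamma_t})(x),\qquad1\le V\le2M|B_L|\lambda_t^{-d}.$$
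Since $\log(nN^{2d})\le C\ell_n$, Theorem 4.2 yields
$$\mathbb ES_t(p,q)^2\le C\ell_n\lambda_t^{-d}/n . \tag{9}$$

*Step 2: discretisation.* We show that
$$H^2\big(r_t,W_t(p,q)\big)\le C/n . \tag{10}$$
In case (a), couple each endpoint with a uniform point in its cell. This changes $I_t$ and $\psi_t$ by at most $C/N$. Given the endpoints, the output is the product of a Gaussian law and a mark law. Their squared Hellinger distances under this change are at most $C/(N\gamma)^2$ and $C/N$, respectively. Joint convexity gives (10).

In case (b), the histogram $\Pi\rho_i$ of $\rho_i$ satisfies
$$\|\rho_i-\Pi\rho_i\|_1\le N^d\int_{|y|_\infty\le1/N}\|\rho_i(\cdot+y)-\rho_i\|_1\,dy\le CN^{-s}\le C/n .$$
Data processing gives (10).

*Step 3: completion.* By Proposition 3.2 and the definition of $(\hat p,\hat q)$,
$$\int H^2\big(W_t(\hat p,\hat q),W_t(p,q)\big)\,\nu(dt)\le16\int S_t(p,q)^2\,\nu(dt).$$
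Combine this with (9), (10) and Lemma 3.3. The error in (10) is absorbed because $\lambda_t^{-d}\ge c$, by Step 1. ∎

### 4.6 The Flow Map

We now estimate the transport generated by $v_t$. To avoid boundary effects, we use the geodesic interpolant. For $s>1/2$ and $M>1$, let $\mathcal C_s(M)$ be the class of densities on $\mathbb T^d$ with $\rho\ge1/M$ and Hölder norm $\|\rho\|_{C^s}\le M$. We first check that the flow exists.

**Lemma 4.7 (Regularity of the velocity).** For endpoints in $\mathcal C_s(M)$, the field $v_t$ is bounded and $\operatorname{Lip}(v_t)\le C\lambda_t^{-1/2}$.

*Proof.* We may assume $s<1$ and $t\le1/2$. The density $\rho_t$ and the coordinates of $\rho_tv_t$ have the form $\mathcal J(\rho_0,\rho_1)$, where
$$\mathcal J(f,g)(x)=\int_{[-1/2,1/2]^d}\chi(y)\,f(x-ty)\,g(x+(1-t)y)\,dy$$
and $\chi(y)$ is $1$ or a coordinate of $y$. For smooth $f,g$, the gradient is $P+Q$, with $P=\int\chi\,g\nabla f$ and $Q=\int\chi f\,\nabla g$. Integration by parts in $y$, including the boundary term, gives
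$$|(1-t)Q-tP|\le C\|f\|_\infty\|g\|_\infty .$$
Using differences of mollifications, write $\rho_i=\sum_{k\ge0}\rho_{i,k}$, with $\|\rho_{i,k}\|_\infty\le C2^{-ks}$ and $\|\nabla\rho_{i,k}\|_\infty\le C2^{k(1-s)}$. Eliminating either $Q$ or $P$ gives
$$|\nabla\mathcal J(\rho_{0,k},\rho_{1,l})|\le C2^{-(k+l)s}\min\{2^k,2^l/t\}\le Ct^{-1/2}\,2^{-(k+l)(s-1/2)} .$$
This is summable. The claim follows because $\rho_t\ge M^{-2}$ and $|v_t|\le\sqrt d/2$. ∎

The Lipschitz bound is integrable in time. Hence $v_t$ has a unique flow $T_{t_0\to t_1}$, and this flow carries $\rho_{t_0}$ to $\rho_{t_1}$. Let $\mathcal R_n(t_0,t_1)$ be the minimax value of $\mathbb E\int|\hat T-T_{t_0\to t_1}|^2\rho_{t_0}$ over endpoints in $\mathcal C_s(M)$, with distances taken on the torus.

**Theorem 4.8 (Rates for the flow).** Let $s>1/2$.

(i) For fixed $0<t_0<t_1<1$ and every $d$, we have $\mathcal R_n(t_0,t_1)=O(\log n/n)$.

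(ii) For $d\ge3$ and all large $n$,
$$c\,n^{-\frac{2(s+1)}{2s+d}}\le\mathcal R_n(0,1)\le C(\log n)^{2/d}\,n^{-\frac{2(s+1)}{2s+d}} .$$

*Proof.* We select a pair in $\mathcal C_s(M)^2$ and return its flow $\hat T$. Write $\hat r_t$ for its marked densities. Grönwall's inequality, Lemma 4.7 for the selected pair, and Lemma 3.3 give
$$\|\hat T-T_{t_0\to t_1}\|_{L^2(\rho_{t_0})}\le C\int_{t_0}^{t_1}\mathcal E_t(\hat v_t)^{1/2}\,dt\le C\int_{t_0}^{t_1}H(\hat r_t,r_t)\,dt . \tag{11}$$
The class lies in $\mathcal B_{s\wedge1}(M,R)$ for some $R$. Use the corresponding grid, and score each candidate through its cell probabilities. Let $S_t'$ and $S_t$ be the scores of a candidate and of the truth. Proposition 3.2 and (10), applied to both pairs, give
$$H(r_t',r_t)\le2(S_t'+S_t)+Cn^{-1/2}. \tag{12}$$
For (i), minimise $\int_{t_0}^{t_1}S_t'\,dt$ to within $1/n$, and apply (9), (11) and (12).

For (ii), put $\epsilon_n=n^{-s/(2s+d)}$ and $t_*=(\log n)^{1/d}n^{-1/(2s+d)}$. Let $\tilde\rho_i$ be the Fourier projection estimator with cutoff $n^{1/(2s+d)}$, so that $\mathbb E\|\tilde\rho_i-\rho_i\|_2^2\le C\epsilon_n^2$. For a candidate, set $\Delta'=\sum_i\|\rho_i'-\tilde\rho_i\|_2$, and let $\Delta$ be its value at the truth. Data processing and the density floor give $H(r_t',r_t)\le C(\Delta'+\Delta)$ at every time.

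Minimise
$$t_*\Delta'+\int_{t_*}^{1-t_*}S_t'\,dt$$
to within $1/n$. In (11), use (12) on $[t_*,1-t_*]$ and the bound through $\Delta'$ elsewhere. By (9) and Minkowski's inequality, the root mean squared error is at most
$$C\Big(t_*\epsilon_n+\sqrt{\frac{\log n}n}\int_{t_*}^{1/2}t^{-d/2}\,dt+n^{-1/2}\Big)\le Ct_*\epsilon_n .$$

For the lower bound, let $h=1/\lceil n^{1/(2s+d)}\rceil$. Place a rescaled copy $\phi_j$ of a fixed smooth mean-zero bump inside each cell of side $h$. Take $\rho_0=1$ and $\rho_1=1+ch^s\sum_j\sigma_j\phi_j$, with independent uniform signs. These lie in the class for small $c$.

Let $\hat\mu$ be the image of $\rho_0$ under any estimator $\hat T$. All the functions $h\sum_j\pm\phi_j$ are $C$-Lipschitz, so
$$h\sum_j\Big|\int\phi_j\,d\hat\mu-\int\phi_j\rho_1\Big|\le C\|\hat T-T_{0\to1}\|_{L^2(\rho_0)} .$$
Here $\int\phi_j\rho_1$ is a fixed nonzero multiple of $\sigma_jh^{s+d}$. Flipping one sign changes the law of the data by Kullback–Leibler divergence at most $Cnh^{2s+d}\le C$. By Le Cam's two-point bound, each of the $h^{-d}$ terms has mean at least $ch^{s+d}$. The risk is therefore at least $ch^{2(s+1)}$. ∎

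Thus the dimension enters the exponent for the flow map only through the two ends of the path.

### 4.7 Inference on Reflection Symmetry

Return to the linear interpolant, and fix $t\in(0,1/2)$. Two quantities that vanish when $\rho_0=\rho_1$ are the reflected divergence of EFS and the midpoint energy:
$$J_t=\operatorname{JS}(\rho_t,\rho_{1-t}),\qquad\mathcal K=\int|v_{1/2}|^2\rho_{1/2}.$$

**Corollary 4.9 (Estimation and separation).** Assume (a) or (b) of Theorem 4.1, with $\nu$ uniform on $\{t,1/2,1-t\}$. Let $D$ be either $J_t$ or $\mathcal K$, and let $\hat D$ be its value on the fitted bridge. Then, with $C_t$ depending also on $t$,
$$\mathbb E\big(\sqrt{\hat D}-\sqrt D\big)^2\le\beta_n:=C_t\,\ell_n/n .$$
The test that rejects when $\hat D>\beta_n/\kappa$ has level $\kappa$ over the class. Its type II error is at most $\delta$ whenever $D>(\kappa^{-1/2}+\delta^{-1/2})^2\beta_n$.

*Proof.* The square root of $\operatorname{JS}$ is a metric (Endres and Schindelin, 2003), and $\operatorname{JS}\le H^2$. Hence
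$$\big|\hat J_t^{1/2}-J_t^{1/2}\big|\le H(\hat\rho_t,\rho_t)+H(\hat\rho_{1-t},\rho_{1-t}).$$
Since $c_{1/2}=0$, we have $|\hat v_{1/2}|\le L$. The triangle inequality in $L^2$ gives
$$\big|\hat{\mathcal K}^{1/2}-\mathcal K^{1/2}\big|\le\mathcal E_{1/2}(\hat v_{1/2})^{1/2}+L\,H(\hat\rho_{1/2},\rho_{1/2}).$$
Apply Theorem 4.1, and then Markov's inequality. ∎

The same bound gives confidence intervals for $\sqrt D$. Separation here is measured by $D$ itself. There is consequently no conflict with the lower bound in EFS, which concerns $\|\rho_0-\rho_1\|_2$.

## 5 Related Work

**Paths between two samples:** The bridge between empirical measures, the reflected divergence, and the use of an envelope integral to avoid a density floor come to us from EFS. Their $\gamma^{-d}/n$ bound holds for all compactly supported laws. Theorem 4.1 uses bounded densities, which they also assume for their separation rates. They note that neither the zero-flow midpoint test they discuss nor the path-based test of English et al. (2026) comes with a separation rate. Corollary 4.9 supplies a rate for the midpoint criterion, using a different test. Hore and Barber (2026) study distribution-free inference on total variation after smoothing by a known kernel.

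**Statistical theory of flow matching:** Near-optimal rates for diffusions and flows with a Gaussian source are given by Oko et al. (2023), Zhang et al. (2024) and Fukumizu et al. (2025). In that setting, the known source smooths the path. Closest to our setting, Mena et al. (2025) study rectified flow between two unknown smooth densities. They prove regularity, convergence rates and limit theorems for particular estimators. We know of no earlier near-parametric guarantee for such velocities at arbitrarily low smoothness.

**Transport maps:** The exponent in Theorem 4.8(ii) is the one known for smooth optimal transport (Hütter and Rigollet, 2021; Manole et al., 2024). Its lower bound is the standard reduction to Wasserstein density estimation (Niles-Weed and Berthet, 2022). Balakrishnan (2026) develops lower bounds for general transport maps.

**Densities of sums:** Root-$n$ estimation of convolutions by kernel methods goes back to Frees (1994); see also Schick and Wefelmeyer (2004) and Giné and Mason (2007). These methods need enough smoothness to remove the kernel bias. At a single point, a convolution is a bilinear functional similar to $\int\rho^2$, whose root-$n$ estimation requires $s\ge d/4$ (Birgé and Massart, 1995). Theorem 4.1 shows that our integrated losses have no such threshold, up to a logarithm.

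**Methods:** Replacing one factor of a convolution by a sample is the method of Croot and Sisask (2010). The logarithmic cost of uniformity over partners appears for random Cayley graphs in Alon and Roichman (1994). The weights in Lemma 4.6 resemble the degree normalisation of Hsieh et al. (2023). Our score draws on ρ-estimation (Baraud et al., 2017) and offset processes (Liang et al., 2015). Lemma 4.4 is the first step of the construction of de Leeuw et al. (1977). The steps we believe to be new are choosing the weights from the mean of the maximiser and closing the resulting bounds through Proposition 3.2.

## 6 Discussion

The interior of a bridge between two bounded densities is much easier to estimate than either endpoint. Its marginals and velocities have near-parametric risk in every dimension, and lowering the noise costs only a logarithm. This holds even where the mixture over cross pairs has the largest possible error. It gives a precise sense in which prescribing a transport, as EFS propose, produces a tractable object of inference.

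**Limitations and open questions:** The estimator is not known to be computable in polynomial time, and we report no experiments. Although the exponent of $n$ is free of the dimension, the constants grow exponentially with it. The bound $M$ must be known, and the test in Corollary 4.9 is calibrated over the density class only. We have not determined whether the factors of $\log n$ in Theorems 4.1(b) and 4.8 are necessary. The main open question is whether a trained flow-matching model can attain these rates.
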